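# Approximability of the Multiple Depot, Multiple Traveling Salesman Problem for Dubins Vehicles with Prescribed Headings

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the Multiple Depot, Multiple Traveling Salesman Problem for identical Dubins vehicles in the obstacle-free plane, with a prescribed heading at every target and depot. The targets may be arbitrarily close together, and the number of vehicles is part of the input. Unless P = NP, the problem has no polynomial time approximation scheme, even for one vehicle. However, if the turning radius may be reduced by an arbitrarily small fixed fraction, then tours costing at most $1+\varepsilon$ times the original optimum can be found in polynomial time. With the radius unchanged, a ratio of $3/2+\varepsilon$ is obtained. The best earlier guarantee we know of is about 14.83. The algorithms are deterministic and are analyzed in the real arithmetic model.**

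***Index Terms*— Traveling salesman, Dubins vehicle, Multiple depot routing, Approximation scheme, Hardness of approximation.**

## I. Introduction

A *configuration* $p$ consists of a position $x_p$ in the plane and a heading. A *$\rho$-path* is a unit speed curve whose heading changes at a rate of at most $1/\rho$. Let $C_\rho(p,q)$ be the length of a shortest $\rho$-path from $p$ to $q$ [2]. These costs are asymmetric, satisfy the triangle inequality, and are nondecreasing in $\rho$.

Let there be $m\ge1$ depots and $n\ge1$ targets. They are $N=m+n$ distinct configurations, called *sites*. A *tour* is a cyclic sequence of one depot and some targets, and its cost is the sum of $C_\rho$ over its consecutive pairs, called *hops*. The Multiple Depot, Multiple Traveling Salesman Problem for Dubins vehicles (**Dubins MDMTSP**) asks for at most one tour per depot so that

- every target belongs to some tour, and
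- the total cost is as small as possible.

The optimal cost is denoted by $OPT_\rho$.

Oberlin, Rathinam and Darbha [1] identified this problem as the combinatorial step in routing a team of fixed wing aircraft. They transformed it into a single Asymmetric Traveling Salesman Problem (ATSP), and a heuristic then came close to the optimum on random instances. Their transformation ignores the geometry and carries no approximation guarantee. *The question addressed here is whether the geometry allows nearly optimal tours to be found efficiently on every instance, as it does for the Euclidean TSP.* The answer has three parts.

1. It does not, unless P = NP. This holds for one vehicle, even if all sites are arbitrarily close to one circle of radius $\rho$ (Theorem 2.1).
2. It does if the vehicles may turn slightly more sharply. For fixed $\varepsilon,\eta>0$, tours of turning radius $\rho/(1+\eta)$ and cost at most $(1+\varepsilon)OPT_\rho$ can be found in polynomial time, for any number of vehicles (Theorem 3.1(a)).
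3. With the radius unchanged, cost $(3/2+\varepsilon)OPT_\rho$ is attainable in polynomial time (Theorem 3.1(b)). Cost $(1+\varepsilon)OPT_\rho$ is attainable in quasi-polynomial time for all but a small fraction of the radii (Corollary 3.1).

The algorithms are analyzed in the real arithmetic model, in which distances and Dubins costs are evaluated, added and compared exactly. The hardness result uses only rational positions and rational unit heading vectors.

Two standard facts are used throughout. A closed $\rho$-path of positive length has length at least $2\pi\rho$. Also, a left turn, a segment and another left turn join any two configurations, which gives

$$|x_p-x_q|\le C_\rho(p,q)\le |x_p-x_q|+15\rho. \tag{1}$$

### A. Literature Review

Most work on Dubins routing leaves the headings free. Rathinam, Sengupta and Darbha [3] obtain a constant ratio when the targets are well separated. Savla, Frazzoli and Bullo [5] treat random targets. Le Ny, Feron and Frazzoli [4] prove NP-hardness and give algorithms based on discretizing the headings. Hardness of approximation is known for related problems such as covering points by lines [6]. There the difficulty lies in choosing a direction through each point, a choice that is absent here.

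For prescribed headings and arbitrary positions, the guarantees known to us come from general asymmetric metrics. Friggstad [7] gives a logarithmic ratio for multiple depots, and Christalla and Traub [8] improve it to $12+2\sqrt2+\varepsilon$. For one vehicle, Hajiaghayi and Yun [9] report a ratio of about 12.26. Even for symmetric metrics with arbitrarily many depots, the best published ratio we know of is $1+1/\sqrt2$ [10]. The Euclidean approximation schemes of Arora [11] and Mitchell [12] do not apply directly. Dubins costs are discontinuous, and pieces of a tour cannot be reversed.

Several ingredients below are borrowed. The shifted dissection with portals is Arora's [11], and the treatment of connectivity is due to Bodlaender, Cygan, Kratsch and Nederlof [14]. Patching the cycles of an assignment goes back to Karp [13], and sweeping a bounded number of strands is in the spirit of Rote [18]. Comparison with an optimum that has some slack is familiar in curvature constrained planning [15]. Exponentially spaced coordinates were used to control convex sets by Bukh, Matoušek and Nivasch [16]. The main new ingredients are the reduction in Section II and the patching of nearly coincident Dubins cycles in Section IV.

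## II. Transformation from Dominating Set

*Theorem 2.1:* There is a constant $\varepsilon_0>0$ such that approximating the Dubins MDMTSP within $1+\varepsilon_0$ is NP-hard. This holds for $m=1$ and $\rho=1$, with all sites within any fixed distance $\delta>0$ of the unit circle.

Chlebík and Chlebíková [17] prove the following for an absolute constant $c_0$ and every sufficiently large $B$. It is NP-hard to approximate the minimum dominating set, in graphs of maximum degree $B$, within $\ln B-c_0\ln\ln B$. Fix $B$ so that this factor exceeds 480.

Let $H$ be such a graph on the vertices $1,\dots,h$, with $h\ge2$. Let $\Gamma(v)$ consist of $v$ and its neighbors, and let $\tau$ be the minimum size of a dominating set. A *lap* is a pair $(v,s)$ with $s\in\Gamma(v)$. We say that it belongs to $v$ and has *label* $s$. The number $\ell$ of laps satisfies

$$h\le\ell\le(B+1)h\le(B+1)^2\tau. \tag{2}$$

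Put $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $u(\varphi)=(-\sin\varphi,\cos\varphi)$. Write $[c,\varphi]$ for the configuration with position $c+e(\varphi)$ and heading vector $u(\varphi)$. Thus $c$ is the center of the left turning circle. Increasing $\varphi$ with $c$ fixed is a left turn, and moving $c$ along $u(\varphi)$ is straight motion.

**Corners and wires.** Number the laps $1,\dots,\ell$. Order the laps of each vertex cyclically, and let $j^+$ be the successor of $j$. If lap $j$ has label $s$, set

$$t_j=\frac{j}{10\ell},\qquad X_j=\lambda3^s(1-t_j^2),\qquad Y_j=\lambda3^s(1+t_j),$$

where $\lambda>0$ is chosen below. Both $X_j$ and $Y_j$ lie in $[0.99,1.1]\cdot\lambda3^s$, and we give them the label $s$ too. The $X_j$ are distinct, and so are the $Y_j$. Lap $j$ has one *corner* in each quadrant:

$$(X_j,Y_j),\quad(-X_j,Y_j),\quad(-X_j,-Y_j),\quad(X_{j^+},-Y_j).$$

The *wire* of $v$ is the following closed 1-path. It takes the laps of $v$ in order and makes a quarter turn about each corner $c$, with $e(\varphi)$ ranging over the quadrant of $c$. Between quarter turns it moves straight, which takes the center to the next corner. Two corners lie on a common horizontal or vertical line only if they are consecutive on a wire.

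**Layers.** An angle $\psi$ is *critical* if $u(\psi)$ is parallel to the difference of two distinct corners. There are $O(\ell^2)$ critical angles. They include the multiples of $\pi/2$ and do not depend on $\lambda$.

Choose a set $\Phi$ of $O(\ell^2)$ noncritical angles $\varphi$ with $e(\varphi)$ rational. The intervals between cyclically consecutive angles of $\Phi$ are called *gaps*. Make the choice so that each gap has width at most $1/2$ and contains at most one critical angle. Let $\beta>0$ be a rational lower bound on the distance from an angle of $\Phi$ to any critical angle and to any other angle of $\Phi$. Put

$$\zeta=\min\{\beta/5,\ 1/(15\ell),\ \delta\},\qquad\lambda=\zeta/(2\cdot3^h),$$

where we may assume that $\delta$ is rational. Every corner is within $\zeta$ of the origin.

For $\varphi\in\Phi$, *layer* $\varphi$ consists of the $\ell$ configurations $[c,\varphi]$ for which the corner $c$ is in the quadrant of $e(\varphi)$. These are the sites, and one of them is made the depot. A solution is then a cyclic permutation of the sites.

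Distinct critical angles differ by at least $2^{-\mathrm{poly}(\ell)}$. The rational parametrization of the circle therefore produces $\Phi$, and the whole instance, in polynomial time.

*Lemma 2.1:* $OPT_1\le2\pi(\ell+\tau)+1$.

*Proof:* The wires contain all sites and have total length at most $2\pi\ell+8\zeta\ell$.

For each $s$ in a minimum dominating set, let $P_s$ be the convex hull of the origin and the first quadrant corners with label $s$. Let $\gamma_s$ be the counterclockwise boundary of the set of points within distance 1 of $P_s$. It is a closed 1-path of length at most $2\pi+2\pi\zeta$. It contains $[c,\varphi]$ whenever $c$ maximizes $\langle\cdot,e(\varphi)\rangle$ over $P_s$.

Every $\gamma_s$ thus contains $[0,5\pi/4]$. If lap $j$ has label $s$, then $(X_j,Y_j)$ maximizes $x+2t_jy$ over $P_s$. So $\gamma_s$ shares a configuration with the wire of every vertex dominated by $s$. Splicing at the shared configurations gives one closed 1-path through all sites. Its length is at most $2\pi(\ell+\tau)+15\zeta\ell$. ■

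For distinct sites $p=[c,\varphi]$ and $q=[c',\varphi']$, the *advance* of the hop $(p,q)$ is the number $\Delta\in(0,2\pi]$ congruent to $\varphi'-\varphi$. The hop *spans* the gaps in $[\varphi,\varphi+\Delta]$. It is *regular* if $\Delta\le1$ and one of the following holds:

- $c'=c$, or
- $c'-c$ is a positive multiple of $u(\psi)$ for some $\psi\in(\varphi,\varphi+\Delta)$.

Such an angle $\psi$ is necessarily critical.

*Proposition 2.1:* A regular hop costs at least its advance. An irregular hop costs at least 1.

*Proof:* The first claim is the bound on the turning rate. For the second, let $[c(t),\varphi(t)]$, $0\le t\le L<1$, be a 1-path from $p$ to $q$. Differentiating its position gives

$$\dot c=(1-\dot\varphi)\,u(\varphi(t)),\qquad1-\dot\varphi\ge0.$$

Let $D=\int_0^L(1-\dot\varphi)\,dt$. Projecting onto $u(\varphi(0))$ gives $D\cos1\le|c'-c|\le2\zeta$, so $D<4\zeta<\beta$. The function $\varphi(t)$ decreases by at most $D$ on any time interval. Hence $\Delta'=\varphi(L)-\varphi(0)$ lies in $[-D,1)$, and the choice of $\beta$ forces $\Delta'\ge0$. Moreover, $\varphi(t)$ stays in $[\varphi-D,\varphi+\Delta'+D]$, an interval shorter than $\pi$.

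If $c'=c$, then $\Delta'>0$ because $p\ne q$, and the hop is regular. Otherwise $c'-c$ is a positive multiple of $u(\psi)$ for some $\psi$ in that interval. This $\psi$ is critical, so it is farther than $D$ from both $\varphi$ and $\varphi+\Delta'$. Hence $\psi\in(\varphi,\varphi+\Delta')$, and again the hop is regular. ■

*Lemma 2.2:* From a tour of cost $2\pi\ell+Z$, a dominating set of size at most $30Z$ can be found in polynomial time.

*Proof:* Let $\sigma(p)$ be the successor of $p$ on the tour, and let $I$ be the number of irregular hops. All gaps are spanned by the same number of hops. This number is at least $\ell$, and we write it as $\ell+k$.

*Step 1: $I$ and $k$ are small.* By Proposition 2.1, each hop costs at least the width of the first gap it spans, and an irregular hop costs at least $1/2$ more. These widths sum to $2\pi\ell$, so $I\le2Z$.

The regular hops have total advance at least $2\pi(\ell+k-I)$. Hence $Z\ge2\pi k-(2\pi-1)I$, which gives $k\le2Z$.

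*Step 2: comparison with the wires.* Let $\omega(p)$ be the site after $p$ on its wire. It lies in the next layer. Put $\chi=\omega^{-1}\circ\sigma$, and let $M$ be the set of sites moved by $\chi$. The tour leaves every wire somewhere, so every wire meets $M$.

For $p\in M$, call $(p,\chi(p))$ a *move*. It spans the gaps of the hop $(p,\sigma(p))$ except the last one. Each gap is the last gap of exactly $\ell$ hops, so it is spanned by exactly $k$ moves.

An *axis gap* is a gap containing a multiple of $\pi/2$. A move is *bad* if its hop is irregular or if the move spans an axis gap. Otherwise it is *good*. There are at most $I+4k\le10Z$ bad moves.

Call a site *final* if an axis gap begins at its layer. The move from a final site $p\in M$ is bad. Indeed, otherwise its hop is regular and spans only that axis gap. The corners of $p$ and $\sigma(p)$ then lie in consecutive quadrants and on a common horizontal or vertical line. This means that $\sigma(p)=\omega(p)$, contrary to $p\in M$.

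Now let $(p,p')$ be a good move with $p'$ not final. Then $p'$ has the same corner as $\sigma(p)$, and $p$, $p'$ and $\sigma(p)$ belong to one quadrant. The displacement from the corner of $p$ to the corner of $p'$ is either zero or a positive multiple of $u(\psi)$. Here $\psi$ is a critical angle between the layer of $p$ and the layer following that of $p'$.

Along a sequence of such moves, the angles $\psi$ are nondecreasing. A decrease would put two different critical angles in the same gap.

No cycle of $\chi$ on $M$ consists only of good moves. Such a cycle would have no final site and would stay in one layer. Its displacements would all be positive multiples of one vector, and so could not sum to zero. Deleting the bad moves therefore partitions $M$ into at most $10Z$ paths.

*Step 3: three vertices per path.* Set aside the last site of a path, and select the vertex whose wire contains it. The remaining sites, if any, are not final. After a rotation by a multiple of $\pi/2$, their corners $(x_1,y_1),\dots,(x_r,y_r)$ lie in the first quadrant. The $x_i$ are nonincreasing and the $y_i$ are nondecreasing.

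Let $f(x,y)=x/x_1+y/y_r$. Its derivative in the direction $u(\psi)$ decreases with $\psi$ on $(0,\pi/2)$. Along the sequence, $f$ therefore first rises and then falls. It exceeds 1 at both ends, so it exceeds 1 throughout. For every $i$, it follows that

$$x_1/2<x_i\le x_1\qquad\text{or}\qquad y_r/2<y_i\le y_r.$$

Coordinates with different labels differ by a factor of more than 2. Thus $x_i$ has the label of $x_1$, or $y_i$ has the label of $y_r$. Both labels of a corner on the wire of $v$ belong to $\Gamma(v)$. Selecting the labels of $x_1$ and $y_r$ therefore dominates every vertex whose wire contains one of these sites.

Every wire meets $M$, so the at most $30Z$ selected vertices dominate $H$. The procedure requires only rational arithmetic. ■

Take $\varepsilon_0=(B+1)^{-2}$. By Lemma 2.1 and (2), a $(1+\varepsilon_0)$-approximate tour has

$$Z\le2\pi\varepsilon_0\ell+(1+\varepsilon_0)(2\pi\tau+1)\le16\tau.$$

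Lemma 2.2 turns it into a dominating set of size at most $480\tau$. This proves Theorem 2.1.

## III. Transformation to Single Cell Problems

*Theorem 3.1:* Fix $\varepsilon,\eta\in(0,1]$. For every instance of the Dubins MDMTSP, each of the following can be found deterministically, in time polynomial in $N$ in the real arithmetic model:

(a) tours whose total $C_{\rho/(1+\eta)}$-cost is at most $(1+\varepsilon)OPT_\rho$;

(b) tours whose total $C_\rho$-cost is at most $(3/2+\varepsilon)OPT_\rho$.

For fixed $\varepsilon$, the time in (a) is $N^{(2/\eta)^{O(1)}}$.

The two parts are proved together. Write $C=C_\rho$ and $OPT=OPT_\rho$, and set

$$(\hat C,\alpha)=(C_{\rho/(1+\eta)},\,1)\ \text{ in (a)},\qquad(\hat C,\alpha)=(C_\rho,\,3/2)\ \text{ in (b)}.$$

In both cases $\hat C\le C$. It suffices to assume $\varepsilon\le1/2$ and to obtain $\hat C$-cost $(\alpha+O(\varepsilon))OPT$ with an absolute implied constant.

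### A. Normalization

Let $U$ be the sum, over the targets, of the cost of a cheapest round trip from a depot. Then $OPT\le U\le n\,OPT$.

If $g=\varepsilon U/n^2$ exceeds $\rho$, replace $\rho$ by $g$. A solution has at most $2n$ hops, so by (1) the optimum grows by at most $30ng\le30\varepsilon\,OPT$. Returning to the smaller radius at the end cannot increase any cost. After scaling, we may thus assume

$$\rho=1,\qquad2\pi\le OPT\le16n^2/\varepsilon.$$

Join two sites if their distance is at most $16n^2/\varepsilon$. No optimal tour leaves a component of this graph, so each component containing a target can be solved separately. We may therefore assume that all sites lie in $[0,D]^2$ with $D=O(N^3/\varepsilon)$.

Put $\Lambda=\lceil1/\varepsilon\rceil$, and let $J\ge1$ be the least integer with $2^{J-1}\Lambda\ge D+1$. Translate the sites by a vector in $[0,2^{J-1}\Lambda)^2$ whose coordinates are multiples of $1/N$. The algorithm tries all these translations and keeps the best result.

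The *root square* is $[-\frac12,2^J\Lambda-\frac12)^2$. Bisect it recursively, alternating vertical and horizontal *cuts*, until half-open squares of side $\Lambda$ remain. These squares are the *cells*.

### B. The Transformed Graph

The nodes of the graph $G$ are the sites and the integer points of the root square. The latter are called *lattice nodes*. There are no loops, and the arcs have the following costs:

$$\begin{aligned}
&C(p,q) &&\text{from a site to a site in the same cell},\\
&\text{distance}+15 &&\text{from a site to a lattice node in the same cell},\\
&\text{distance} &&\text{from a lattice node to a node in the same cell},\\
&1 &&\text{between lattice nodes at distance 1 in different cells}.
\end{aligned}$$

A pair of lattice nodes of the last kind is a *gate*. Each gate crosses exactly one cut, and a cut $\kappa$ of length $|\kappa|$ has $|\kappa|$ gates.

For a multiset $F$ of arcs, $C(F)$ is its cost. The cost $\hat C(F)$ is obtained by using $\hat C$ on the arcs between sites. A node is *balanced* if its in-degree equals its out-degree. We call $F$ a *routing* if all nodes are balanced and every component containing a target or an arc also contains a depot.

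*Lemma 3.1:* A routing $F$ yields tours of $\hat C$-cost at most $\hat C(F)$.

*Proof:* Take an Euler walk in each component that contains a target. By (1), a passage from a site $p$ to a site $q$ through lattice nodes costs at least $\hat C(p,q)$. Shortcut these passages, all repeated sites, and all depots but one. The last operation is the one used in [1]. ■

Put $r=\lceil J/\varepsilon\rceil$ and $W=\lceil1500n^2/\varepsilon\rceil$. Number the gates of a cut $\kappa$ consecutively. Its *portals* are its two *end gates* and the gates whose numbers are multiples of $\lceil|\kappa|/r\rceil$. The at most $r$ portals that are not end gates are *inner*.

A *pattern* on $\kappa$ specifies how often each gate is traversed in each direction. It is *admissible* if:

1. only portals are used, and each net flow has absolute value at most $W$;
2. a used portal is traversed either in one direction only, or exactly once in each direction;
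3. for some integer $Q\in[1,W+1]$, the net flows through the inner portals are multiples of $Q$ whose absolute values sum to at most $2rQ$.

There are $2^{O(r)}$ integer vectors with at most $r$ entries and $\ell_1$-norm at most $2r$. A cut therefore has $2^{O(r)}W^{O(1)}=(N/\varepsilon)^{O(1/\varepsilon)}$ admissible patterns.

*Lemma 3.2:* For some translation, there is a routing $F^*$ with $C(F^*)\le(1+180\varepsilon)OPT$ whose pattern on every cut is admissible.

*Proof:* Draw the hops of an optimal solution as segments. Perturb them infinitesimally so that they avoid cell corners and cross cell sides transversally. Let $k_\kappa$ be the number of times they cross the cut $\kappa$.

Choose the translation uniformly, and let $s\in\{\Lambda,2\Lambda,\dots,2^{J-1}\Lambda\}$. A segment of horizontal extent $a$ crosses at most $(a+1/N)/s$ of the lines $x\equiv-\frac12\pmod s$ in expectation. The same holds in the other coordinate. The expected number of crossings with both families of lines is thus at most

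$$(\sqrt2\,OPT+4)/s\le3\,OPT/s.$$

The cuts that divide squares of side $2s$ into squares of side $s$ lie on these lines and have length at most $2s$. Hence $\sum k_\kappa$ has expectation at most $3\,OPT/\Lambda$, and $\sum k_\kappa|\kappa|$ has expectation at most $6J\,OPT$. Some translation therefore satisfies

$$\sum_\kappa k_\kappa\le6\varepsilon\,OPT,\qquad\sum_\kappa k_\kappa|\kappa|\le12J\,OPT. \tag{3}$$

Keep every hop whose ends are in one cell. Route every other hop through the cells met by its segment, using the nearest gate on the common side at each crossing. Each crossing adds at most 3, and each rerouted hop adds 15. The resulting routing costs at most $OPT+18\sum k_\kappa$. Call its gate traversals *original*.

Now modify the routing at each cut $\kappa$, writing $k=k_\kappa$.

First move each original traversal to a nearest portal, by walking along the two lattice lines next to $\kappa$. This adds at most $2k|\kappa|/r$.

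Next let $e_1,\dots,e_t$ be the portals in order. Let $f_j$ be the net flow of the moved original traversals through $e_j$, so that $\sum|f_j|\le k$. Put

$$Q=\lfloor k/r\rfloor+1,\qquad S_j=f_1+\dots+f_j,\qquad R_j=S_j-Q\lfloor S_j/Q\rfloor.$$

For each $j<t$, add $R_j$ copies of the rectangular lattice cycle that crosses $\kappa$ backward at $e_j$ and forward at $e_{j+1}$. Since $R_j\le k/r$, these cycles cost at most $4k|\kappa|/r$ in total.

If $R_j>0$, then either $f_j\ne0$, or $j>1$ and $R_{j-1}>0$. By induction, every added cycle is attached to the routing. The net flow through an inner portal $e_j$ becomes

$$Q\big(\lfloor S_j/Q\rfloor-\lfloor S_{j-1}/Q\rfloor\big).$$

The absolute values of these flows sum to at most $Q(k/Q+r)\le2rQ$.

The added arcs parallel to $\kappa$ may cross other cuts. They run along the boundaries of the two rectangles separated by $\kappa$, so they cross other cuts only at end gates. The modifications at different cuts therefore do not disturb one another's inner portals.

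Finally, cancel opposite traversals of each gate for as long as the gate remains in use. By (3), the total cost is at most $(1+108\varepsilon+72\varepsilon)OPT\le W$. Each gate traversal costs 1, so the bounds involving $W$ also hold. ■

### C. Combining the Cells

Each side of a rectangle $R$ of the dissection lies on a cut or on the boundary of the root square. A *state* of $R$ is obtained by restricting admissible patterns on these cuts to the gates leaving $R$. There are $(N/\varepsilon)^{O(1/\varepsilon)}$ states. The *ports* of a state are the nodes of $R$ incident to its used gates, and there are $O(r)$ of them.

A *partial routing* for a state is a multiset of arcs inside $R$ such that:

- together with the gate traversals of the state, it balances every node of $R$; and
- each of its components containing a target or an arc also contains a depot or a port.

Identify all depots with one symbol $*$. The *trace* of a partial routing is the partition of the ports and $*$ given by its components.

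Consider a routing with the given state at $R$, and keep its arcs outside $R$, including the gates leaving $R$. These arcs also induce a partition of the ports and $*$. The definitions give the following property.

**(E)** A partial routing for the state completes the kept arcs to a routing if and only if the finest common coarsening of the two partitions has a single block.

In particular, a partial routing can always be replaced by one with an equal or coarser trace. The next statement is proved in Section IV.

*Proposition 3.1:* There is a number $T\ge1/\varepsilon$, depending only on $\varepsilon$ and $\eta$, with the following property. For each cell and state, a list of partial routings can be computed in time $(NT)^{O(T)}$. For every partial routing $F$, the list contains an $F'$ whose trace is at least as coarse and for which

$$\hat C(F')\le(\alpha+O(\varepsilon))\,C(F).$$

In case (a), $T$ is polynomial in $1/\eta$ for fixed $\varepsilon$.

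We also use the following theorem [14, Theorem 3.7 of the arXiv version]. Given a family $\mathcal A$ of weighted partitions of a set $S$, one can find a subfamily of size at most $2^{|S|}$ in time $|\mathcal A|\,2^{O(|S|)}$. For each partition $\pi$ of $S$, the subfamily preserves the least weight of a member whose finest common coarsening with $\pi$ is $\{S\}$. The theorem is stated for integer weights. Replacing the weights by their ranks extends it to real weights.

*Lemma 3.3:* For the translation of Lemma 3.2, a routing of $\hat C$-cost at most $(\alpha+O(\varepsilon))C(F^*)$ can be found in time $(NT)^{O(T)}$.

*Proof:* We compute a table of partial routings for each rectangle and state. For a cell, the table is the list in Proposition 3.1.

For a larger rectangle, try every admissible pattern on its cut. The pattern determines the states of the two halves. Combine each pair of entries from their tables with the gate traversals of the pattern, and keep the combinations that are partial routings. Then apply the theorem of [14] to their traces, weighted by $\hat C$. At most $2^{O(r)}$ entries remain. The running time follows, since there are $O(4^J)$ rectangles.

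In each cell, replace the part of $F^*$ by the entry promised in Proposition 3.1. By (E), the result is a routing, and its $\hat C$-cost is at most $(\alpha+O(\varepsilon))C(F^*)$.

Now go through the larger rectangles from the bottom up. When $R$ is reached, the parts of the current routing in its two halves are table entries. Its part in $R$ was therefore generated as a combination. By (E) and [14], this part can be replaced by a retained entry without losing feasibility or increasing the cost. The replacement changes nothing outside $R$. Thus the table of the root square contains a routing of the required cost. ■

Theorem 3.1 follows from Lemmas 3.1–3.3. It has the following consequence for vehicles that must keep their turning radius.

*Corollary 3.1:* Fix $\varepsilon,\delta\in(0,1)$. There is an algorithm with running time $N^{(\log N)^{O(1)}}$ and the following guarantee. For every set of sites and every $\rho_0>0$, its tours have $C_\rho$-cost at most $(1+\varepsilon)OPT_\rho$ for all $\rho\in[\rho_0,2\rho_0]$ outside a set of measure at most $\delta\rho_0$.

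*Proof:* Put $\eta=\varepsilon\delta/(6\ln(1+20n))$, and apply Theorem 3.1(a) with radius $(1+\eta)\rho$ and accuracy $\varepsilon/3$.

The function $f(\rho)=\ln OPT_\rho$ is nondecreasing. By (1) and $OPT_{\rho_0}\ge2\pi\rho_0$, we have $f(4\rho_0)-f(\rho_0)\le\ln(1+20n)$. Hence

$$\int_{\rho_0}^{2\rho_0}\big(f((1+\eta)\rho)-f(\rho)\big)\frac{d\rho}{\rho}\le\eta\ln(1+20n).$$

The difference in the integrand therefore exceeds $\varepsilon/3$ on a set of measure at most $\delta\rho_0$. For all other radii, the ratio is at most $(1+\varepsilon/3)e^{\varepsilon/3}\le1+\varepsilon$. ■

## IV. Solving a Single Cell

This section proves Proposition 3.1. A cell may contain arbitrarily many targets. If its partial routing is expensive, a minimum cost flow can be patched to give a good replacement. If it is cheap, a replacement of no greater cost can be found by a sweep. Put $q=\Lambda^2$, so that $q\ge4$ and $q\ge\Lambda/\varepsilon$.

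### A. Patching Nearly Coincident Cycles

*Lemma 4.1:* There is a number $K$, depending only on $\varepsilon$ and $\eta$, with the following property. Among any $K$ closed 1-paths that start in a cell and have lengths in $[2\pi,q]$, there are $q$ paths $\gamma_1,\dots,\gamma_q$ and configurations $z_i$ on $\gamma_i$ such that

$$\sum_{i=1}^q\hat C(z_i,z_{i+1})\le(\alpha-1+5\varepsilon)\sum_{i=1}^q|\gamma_i|. \tag{4}$$

Here $z_{q+1}=z_1$, and $|\gamma_i|$ is the length of $\gamma_i$. In case (a), $K$ is polynomial in $1/\eta$ for fixed $\varepsilon$.

*Proof:* Parametrize the paths by arc length and extend them periodically.

*Case (a).* Put $t_i=i/q$ and $\delta=\eta/(40q^2)$. Rounding the positions and unit tangents at $t_1,\dots,t_q$ divides the paths into $(\Lambda/\delta)^{O(q)}$ classes. Within a class, each of these vectors varies by at most $\delta$. Let $K$ be $q$ times the number of classes. Choose $\gamma_1,\dots,\gamma_q$ from one class, and let $z_i$ be the configuration of $\gamma_i$ at $t_i$.

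For $i<q$, let $a$ and $b$ be the differences of position and tangent, respectively, between $\gamma_{i+1}$ and $\gamma_i$ at $t_{i+1}$. On $[t_i,t_{i+1}]$, add to $\gamma_i$ the cubic

$$g(t)=(3s^2-2s^3)\,a+(s^3-s^2)\,b/q,\qquad s=q(t-t_i).$$

The curve $\gamma_i+g$ joins $z_i$ to $z_{i+1}$. Since $|g'|\le3q\delta$ and $|g''|\le10q^2\delta$, its length is at most $2/q$. Its curvature is at most

$$\frac{1+10q^2\delta}{(1-3q\delta)^2}\le1+\eta.$$

The first $q-1$ terms on the left of (4) thus sum to at most 2. By (1), the last term is at most 17. Finally, $19\le5\varepsilon\cdot2\pi q$, which gives (4).

*Case (b).* Put $\mu=1/q$ and $\delta=1/(11q^2)$. Regard each heading as a continuous real function with initial value in $[0,2\pi)$. Positions and headings are 1-Lipschitz. Sampling and rounding therefore divides the paths into a number of classes that depends only on $\varepsilon$. This can be done so that, within a class, positions and headings agree to within $\delta$ throughout $[0,q^2]$. Let $K$ again be $q$ times the number of classes, and choose $q$ paths from one class. Let $\gamma_1$ be the shortest of them, with length $L$ and heading $\theta$.

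We claim that there are times $t_1<\dots<t_q$ in $[0,q^2]$ such that

$$|\theta(t_{i+1})-\theta(t_i)|\ge\pi+\mu\quad(i<q),\qquad t_q-t_1\le(q/2+1)L. \tag{5}$$

Suppose first that $\theta(L)\ne\theta(0)$. By symmetry, assume that $\theta$ gains at least $2\pi$ in each period. Let $t_i$ be the first time at which $\theta=\theta(0)+(i-1)(\pi+\mu)$. These times satisfy (5).

Suppose next that $\theta$ is periodic. Its range then has length at least $\pi+\mu$. Otherwise, rotate the plane so that the range is centered at zero. Then $\cos\theta\ge-\mu/2$ everywhere, while $|\theta|\le1$ on a time interval of length 2. This gives

$$\int_0^L\cos\theta\,dt\ge2\cos1-L\mu/2>0,$$

which is impossible for a closed path. Choose $t_1\in[0,L)$ at a minimum of $\theta$ and $t_2\in(t_1,t_1+L)$ at a maximum, and put $t_{i+2}=t_i+L$. This gives (5). In both cases $t_q\le(q/2+2)L\le q^2$, so the claim holds.

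Let $z_i$ be the configuration of $\gamma_i$ at $t_i$. Starting from $z_i$, turn through an angle of at most $\delta$ to reach the heading of $\gamma_{i+1}$ at $t_i$. Then follow a translate of $\gamma_{i+1}$ over $[t_i,t_{i+1}]$. This ends with the heading of $z_{i+1}$ and a position error of at most $2\delta$.

By (5), the headings along the translate cover an interval of length at least $\pi+\mu-2\delta\ge\pi+\mu/2$. After a rotation, they include $0$ and $\pm(\pi/2+\mu/4)$. The convex hull of these three unit vectors contains the disc of radius $\sin(\mu/4)\ge\mu/5$ about the origin.

Inserting a straight segment at one of these headings translates the rest of the path without violating the curvature bound. Three such segments, of total length at most $10\delta q$, therefore remove the position error. Thus

$$C(z_i,z_{i+1})\le t_{i+1}-t_i+11\delta q=t_{i+1}-t_i+1/q.$$

By (1), $C(z_q,z_1)\le L+16$. The left side of (4) is consequently at most

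$$(q/2+2)L+17\le qL/2+5L\le(1/2+5\varepsilon)qL.$$

Since $\gamma_1$ is the shortest path chosen, (4) follows. ■

*Lemma 4.2:* There is a number $A=O(\Lambda(K+\Lambda^2))$ with the following property. Suppose that a cell contains a depot or a port, and that its state has a partial routing. In time $(N/\varepsilon)^{O(q)}$ one can find a partial routing $F'$ with the coarsest possible trace such that

$$\hat C(F')\le(\alpha+O(\varepsilon))\,C(F)+A$$

for every partial routing $F$.

*Proof:* Find a multiset of arcs in the cell, of minimum $C$-cost, that has the required balances and enters every target at least once. This is an integral minimum cost flow problem with lower bounds. Its cost $Z$ is at most $C(F)$.

Every component that has arcs but no lattice node is Eulerian. Shortcut each such component to a cycle. These cycles have at least two distinct sites, so each costs at least $2\pi$. Call a cycle *short* if it costs at most $q$.

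Suppose that at least $K$ short cycles are present. Realize their hops by shortest 1-paths and apply Lemma 4.1. Let $z_i$ lie on the hop $(a_i,b_i)$ of $\gamma_i$, so that

$$C(a_i,b_i)=C(a_i,z_i)+C(z_i,b_i).$$

Replacing the hops $(a_i,b_i)$ by $(a_i,b_{i+1})$, with indices taken cyclically, merges the $q$ cycles into one. The triangle inequality and $\hat C\le C$ give

$$\sum_i\hat C(a_i,b_{i+1})-\sum_iC(a_i,b_i)\le\sum_i\hat C(z_i,z_{i+1})\le(\alpha-1+5\varepsilon)\sum_i|\gamma_i|.$$

An exchange satisfying the outer inequality can be found by trying all ordered $q$-tuples of hops. The points $z_i$ need not be computed. Perform the exchange, set the merged cycle aside, and repeat while at least $K$ short cycles remain.

The resulting multiset has $\hat C$-cost at most $(\alpha+5\varepsilon)Z$. Each merged cycle, and each cycle that was not short, accounts for at least $q$ of the original cost. So at most $Z/q+K$ cycles remain.

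Fix a lattice node $o$ in the cell. Add a pair of opposite arcs between $o$ and each of the following:

- every other lattice node of the cell;
- one site of each remaining cycle;
- one depot, if the cell has one.

Each pair costs $O(\Lambda)$, so the total is

$$O\big(\Lambda(Z/q+K+\Lambda^2)\big)=O(\varepsilon Z)+O\big(\Lambda(K+\Lambda^2)\big).$$

All arcs, targets and ports now lie in one component, which contains a depot if the cell has one. The result is a partial routing with the coarsest possible trace. ■

### B. Cells of Bounded Cost

*Lemma 4.3:* For any $T\ge q$, a list of partial routings can be found in time $(NT)^{O(T)}$ with the following property. For every partial routing $F$ with $C(F)<T$, the list contains one with the same trace and $C$-cost at most $C(F)$.

*Proof:* Every arc from a site to a lattice node costs at least 15. By balance, there are equally many arcs from lattice nodes to sites. Every arc between lattice nodes costs at least 1. Hence at most $2T$ arcs of $F$ meet a lattice node, and at most $T$ join two lattice nodes. Also, at most $2T$ arcs between sites cost $1/2$ or more.

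Divide the headings into four sectors of width $\pi/2$, with a uniformly random offset. An arc between sites has its ends in different sectors with probability at most its cost. For some offset, at most $T$ arcs of $F$ have this property. The offsets produce only $O(N)$ different divisions of the sites, and we try one offset for each division.

Order the sites first by sector, and then by the projection of their positions on the central direction of the sector. Consider an arc of cost less than $1/2$ between sites in one sector. Along its path, the heading stays within $\pi/4+1/2<\pi/2$ of the central direction. The arc therefore goes forward in the order.

For the good offset, it follows that at most $5T$ arcs of $F$ enter any initial segment of the order. Sites are balanced, so equally many leave it.

Now sweep the sites in order. After each initial segment, record:

- the multiset of at most $10T$ arcs with exactly one end in the segment; and
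- the partition of their inner ends and $*$ induced by the arcs within the segment, with all depots identified with $*$.

There are $(NT)^{O(T)}$ possible records. Two consecutive records determine all arcs at the new site and its effect on the components. Allow a transition only if the site is balanced and the partitions are consistent. Also require that no component containing a target or an arc loses its last recorded arc without containing $*$. Keep a cheapest choice of arcs for each record.

After the last site, try all multisets of at most $T$ arcs between lattice nodes. The final record and this multiset determine whether the result is a partial routing, and what its trace is. Keep a cheapest result for each trace. For the good offset, $F$ is among the solutions over which the sweep minimizes. ■

To finish the proof of Proposition 3.1, put $T=\max\{q,A/\varepsilon\}$. If a cell has neither a depot nor a port, its only possible partial routing is empty. Otherwise, take the list from Lemma 4.3 together with the partial routing from Lemma 4.2. Lemma 4.3 covers every $F$ with $C(F)<T$, because $\hat C\le C$. For every other $F$ we have $A\le\varepsilon\,C(F)$, so Lemma 4.2 applies. The dependence of $T$ on $\eta$ follows from Lemma 4.1.

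## V. Conclusions

Routing identical Dubins vehicles through targets with prescribed headings has no polynomial time approximation scheme unless P = NP. The obstruction depends on enforcing the turning radius exactly. Any fixed amount of slack in the radius permits an approximation scheme, for arbitrary target positions and any number of depots. Without slack, the best polynomial time ratio lies between $1+\varepsilon_0$ and $3/2$, assuming P ≠ NP, and its exact value remains open.

The constant $\varepsilon_0$ is very small, and the exponents in the running times are very large, so no claim of practical efficiency is made. Free headings and vehicles with different turning radii are not covered by these results.
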